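\documentclass[aip,amsmath,amssymb,reprint,onecolumn]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent\emph{Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\ee}{\mathbf e}
\newcommand{\dd}{{\rm d}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{The Edgeworth error for the variance of rounded data typically has exponent 7/8}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For data with a density and enough moments, the one-term Edgeworth expansion and the bootstrap give the distribution of the standardized sample variance to within order $n^{-1}$. We show that rounding destroys this accuracy. Suppose that the rounded variable has eight moments and takes three consecutive values with positive probability. Suppose also that its mean, in rounding units, has irrationality exponent two, as almost every real number does. Then the uniform error of the expansion is at least $n^{-7/8-o(1)}$, and it equals $n^{-7/8+o(1)}$ along a set of sample sizes of density one. With twelve moments, the bootstrap error has the same order in probability along that set. This covers rounded normal samples of any fixed variance and almost every mean. More generally, we classify smooth asymptotically normal functions of two lattice sums whose level curve has a slope of irrationality exponent two. The exponent is $7/8$, for almost all sample sizes, if that curve has nonzero curvature, and it is $3/4$ or $1$ otherwise. The sharp upper bound uses decoupling for the cone.
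\end{abstract}

\maketitle

\section{Introduction}

A recorded measurement is an integer multiple of some unit, which we take to be one. Let a variable $Y$ of mean $\mu$ and variance $\sigma^2$ be recorded as $X=\lfloor Y+1/2\rfloor$, and let $m$ and $s^2$ be the mean and variance of $X$. Sheppard's rule~\cite{Sh} is $s^2\approx\sigma^2+1/12$. Its exact remainder was studied by Janson~\cite{Ja} and by An~\cite{An}, whose paper is our starting point. For normal $Y$, An finds a remainder of order $\sigma^2e^{-2\pi^2\sigma^2}$, which is negligible once $\sigma$ is comparable to the unit.

These results concern expectation values. To put an error bar on $\sigma^2$, one needs the distribution of the variance $\hat s^2=n^{-1}\sum_i(X_i-\bar X)^2$ of $n$ independent recorded values. Put $\tau^2={\rm Var}[(X-m)^2]$ and $T_n=\sqrt n(\hat s^2-s^2)/\tau$. The standard approximation to its distribution is the one-term Edgeworth expansion
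\begin{equation}
\Psi_n(x)=\Phi(x)+n^{-1/2}p_1(x)\phi(x).
\end{equation}
Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and $p_1$ is a quadratic polynomial determined by the moments of $X$. The usual alternative is the bootstrap, which takes the law $\Pb^*$ of the statistic $T_n^*$ obtained by replacing the population with the empirical distribution. The two errors are
\begin{equation}\label{eq:err}
\Delta_n=\sup_x|\Pb(T_n\le x)-\Psi_n(x)|,\qquad
\Delta_n^*=\sup_x|\Pb^*(T_n^*\le x)-\Pb(T_n\le x)|.
\end{equation}
For data with a density and enough moments, $\Delta_n=O(n^{-1})$ and $\Delta_n^*=O_P(n^{-1})$~\cite{Hsu,BG,Ha}. The proofs use Cram\'er's condition, which fails for every rounded variable.

A short calculation suggests what to expect instead. With the integers $S=\sum_iX_i$ and $Q=\sum_iX_i(X_i-1)/2$, the event $\hat s^2\le t$ reads
\begin{equation}
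Q\le\frac{nt}2+\frac{S^2}{2n}-\frac S2 .
\end{equation}
We are thus counting weighted lattice points under a parabola. As $S$ runs over its likely values, the slope of the parabola sweeps an interval of length about $n^{-1/2}$ around $m-1/2$. We shall see that a fraction of denominator $q$ in this interval produces an oscillation of size $n^{-1/2}q^{-3/2}$. The smallest denominator is typically about $n^{1/4}$, which gives $n^{-7/8}$. The difficulty is to show that all the other fractions together contribute no more, at any $x$. Adding their absolute values gives only $n^{-5/6}$.

Recall that the irrationality exponent $\omega(\alpha)\in[2,\infty]$ of an irrational $\alpha$ is the supremum of the $\omega$ for which $|\alpha-p/q|\le q^{-\omega}$ has infinitely many solutions. It equals $2$ for almost every $\alpha$ and, by Roth's theorem, for every algebraic irrational.

\begin{theorem}\label{th:var}
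Let $X$ be integer valued with $\E X^8<\infty$, and suppose that some three consecutive integers each have positive probability.

(i) If $m$ is irrational with $\omega(m)=2$, then $n^{-7/8-o(1)}\le\Delta_n\le n^{-5/6+o(1)}$, and there is a set $\mathcal N$ of integers of natural density one such that
\begin{equation}
\Delta_n=n^{-7/8+o(1)}\qquad(n\to\infty,\ n\in\mathcal N).
\end{equation}
If also $\E X^{12}<\infty$, then $\Delta_n^*=n^{-7/8+o_P(1)}$ along $\mathcal N$.

(ii) For any irrational $m$, there is a set of density one along which
\begin{equation}\label{eq:omega}
\limsup\frac{\log\Delta_n}{\log n}=-\frac12-\frac3{4\omega(m)} .
\end{equation}
For rational $m$, $\Delta_n\asymp n^{-1/2}$. In every case $\limsup_{n\to\infty}n^{7/8}\Delta_n>0$.
\end{theorem}

Thus no distribution of this kind attains the classical rate. We do not know whether the restriction to $\mathcal N$ can be removed. Theorem~\ref{th:gen} below treats general smooth functions of two lattice sums.

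For the mean of lattice data, the error is Esseen's sawtooth term of order $n^{-1/2}$~\cite{Es}. Singh~\cite{Si} found its effect on the bootstrap, Kolassa and McCullagh~\cite{KM} related lattice expansions to Sheppard's corrections, and Babu and Singh~\cite{BS} removed the term by adding noise. For linear statistics with incommensurable values, the dependence on Diophantine properties was studied by Decrouez and Hall~\cite{DH}, Bobkov~\cite{Bo}, and Dolgopyat and Fernando~\cite{DF}. The last authors found that a generic three-point law produces an irregular error of order $n^{-1}$.

For nonlinear statistics, the reduction to counting lattice points goes back to Esseen, Ranga Rao and Yarnold~\cite{Es,BR,Ya}. The theory of $U$-statistics with a non-lattice linear part~\cite{BGZ,JW} gives $\Delta_n=o(n^{-1/2})$ for irrational $m$, without a rate. The finer results of Bloznelis and G\"otze~\cite{BlG} assume a Cram\'er condition. Closest in spirit to the present work is that of G\"otze and van Zwet~\cite{GZ}, who found an oscillating term for Student's statistic under a three-point law. We know of no earlier determination of the exponent for the sample variance.

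The exponential sums below are of the kind met in the Iwaniec--Mozzochi approach to the circle problem~\cite{IM}, where decoupling has also been used~\cite{LY}. The exponent $5/6$ corresponds to the classical Sierpi\'nski bound there. We rely on the cone theorem of Bourgain and Demeter~\cite{BD}, and our estimate within a sector is modeled on the proof of their Theorem 2.17.

\section{Theory}

Let $Z,Z_1,Z_2,\dots$ be independent and identically distributed in $\mathbb Z^2$, with $\E|Z|^4<\infty$. Assume that the differences of the possible values of $Z$ generate $\mathbb Z^2$. Write $\zeta$ for the mean and $\Gamma$ for the covariance matrix, which is nonsingular. Let $H$ be $C^3$ near $\zeta$ with $\nabla H(\zeta)\ne0$. After exchanging or reflecting coordinates we may assume $\partial_2H(\zeta)>0$. Set
\begin{equation}
T_n=\frac{\sqrt n\,[H(\bar Z)-H(\zeta)]}\tau,\qquad \tau^2=\nabla H(\zeta)^{\sf T}\Gamma\,\nabla H(\zeta),
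\end{equation}
with any value assigned where $H$ is undefined. Let $\Psi_n$ be the one-term Edgeworth expansion of $T_n$, which is written out in equation (\ref{eq:Psi}). Define $\Delta_n$ and $\Delta_n^*$ by equation (\ref{eq:err}), and put $E_n(x)=\Pb(T_n\le x)-\Psi_n(x)$.

Near $\zeta$, the level curves of $H$ are the graphs of a $C^3$ function $B$ defined by $H(z,B(z,h))=H(\zeta)+\tau h$. We name its derivatives at $(\zeta_1,0)$:
\begin{equation}
\alpha=B_z,\qquad b=B_h>0,\qquad A=B_{zz},\qquad\beta=B_{zh},\qquad\gamma=B_{hh}.
\end{equation}
So $\alpha$ is the slope of the level curve through $\zeta$, and $A\ne0$ means that its curvature is nonzero. Let $q(\delta)$ be the least denominator of a fraction in $[\alpha-\delta,\alpha+\delta]$.

\begin{theorem}\label{th:gen}
(a) Suppose $A\ne0$, with $\alpha$ arbitrary. There are $c,C>0$ and a set $\mathcal N$ of density one such that
\begin{align}
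\Delta_n&\ge c\,n^{-1/2}q(n^{-1/2})^{-3/2}-n^{-1+o(1)},\label{eq:low}\\
\Delta_n&\le C\,n^{-1/2}q(n^{-1/2}\log^4n)^{-3/2}+
\begin{cases}n^{-5/6+o(1)}&\text{for all $n$},\\ n^{-7/8+o(1)}&\text{for $n\in\mathcal N$}.\end{cases}\label{eq:up}
\end{align}

(b) Suppose that $\alpha$ is irrational with $\omega(\alpha)=2$. Then
\begin{equation}
\Delta_n=\begin{cases}
n^{-7/8+o(1)}&\text{if $A\ne0$, for $n\in\mathcal N$},\\
n^{-3/4+o(1)}&\text{if $A=0$ and $\beta\ne0$},\\
n^{-1+o(1)}&\text{if $A=\beta=0$}.
\end{cases}
\end{equation}

(c) If $\alpha$ is as in (b), $A\ne0$ and $\E|Z|^6<\infty$, then $\Delta_n^*=n^{-7/8+o_P(1)}$ along $\mathcal N$.
\end{theorem}

The case $A\ne0$ includes the standard deviation of rounded data and, for $m>0$, the coefficient of variation. It also includes the log odds ratio of two binomial samples of equal size and unequal success probabilities. A ratio of two means has $A=0$ and $\beta\ne0$. The statistic $n^{-1}\sum_i(X_i-m)^2$ has $A=\beta=0$, so the loss from $n^{-1}$ to $n^{-7/8}$ is caused by estimating the mean.

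We write $\ee(t)=e^{2\pi it}$ and $\psi(t)=t-\lfloor t\rfloor-1/2$, and $\|t\|$ is the distance from $t$ to $\mathbb Z$. The symbol $\tO$ hides a fixed power of $\log n$. Constants may depend on $H$ and on the law of $Z$, and $n$ is always large.

\subsection{distribution of the statistic}

Let $\varphi_\Gamma$ be the centered normal density with covariance $\Gamma$. Since $b^2$ is the variance of $(-\alpha,1)\cdot Z$, there are constants $\rho$ and $v>0$ such that
\begin{equation}\label{eq:cond}
\varphi_\Gamma(u,\alpha u+bx)=\frac{\phi(x)}{b\sqrt{2\pi v}}\exp\left[-\frac{(u-\rho x)^2}{2v}\right].
\end{equation}
Let $g_n$ be the centered normal density of variance $vn$. For real $\lambda,a,y$, define
\begin{equation}\label{eq:D}
D_n(\lambda,a,y)=\sum_{S\in\mathbb Z}g_n(S-\lambda)\,
\psi\left(y+a(S-\lambda)+\frac{A(S-\lambda)^2}{2n}\right).
\end{equation}
This is essentially the mean rounding error of a quadratic function of a discrete normal variable. We also put
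\begin{equation}\begin{gathered}
h_x(u)=n\zeta_2+\sqrt n(\alpha u+bx)+\tfrac12Au^2+\beta xu+\tfrac12\gamma x^2,\\
\lambda_x=n\zeta_1+\rho x\sqrt n,\qquad a_x=\alpha+\frac{(A\rho+\beta)x}{\sqrt n},\qquad y_x=h_x(\rho x),\\
L_x(y)=-\frac{\phi(x)}{b\sqrt n}\,D_n(\lambda_x,a_x,y_x+y).
\end{gathered}\end{equation}

\begin{lemma}\label{le:red}
Let $\eta=n^{-1/2}\log^4n$. Uniformly for $|x|\le\log n$ and $0\le y\le1$,
\begin{equation}\label{eq:sand}
L_x(y-\eta)-\tO(n^{-1})\le E_n\Bigl(x+\frac y{b\sqrt n}\Bigr)\le L_x(y+\eta)+\tO(n^{-1}).
\end{equation}
For $|x|>\log n$, $E_n(x)=\tO(n^{-1})$.

These bounds are uniform over laws on $\mathbb Z^2$ that have a common bound on the fourth moment and are sufficiently close to the law of $Z$ in total variation. They remain true if $A$, or the $b$ in the argument of $E_n$, is altered by at most $n^{-1/2}\log n$.
\end{lemma}

\pf
Write $(S,Q)=\sum_iZ_i$. The local limit theorem (Ref.~\onlinecite{BR}, Theorem 22.1) gives, uniformly in $z\in\mathbb Z^2$,
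\begin{equation}\label{eq:llt}
\Pb\{(S,Q)=z\}=\frac1nG_n\Bigl(\frac{z-n\zeta}{\sqrt n}\Bigr)+O(n^{-2}),\qquad
G_n=(1+n^{-1/2}\Pi)\varphi_\Gamma ,
\end{equation}
where $\Pi$ is the odd cubic Edgeworth polynomial. By Poisson summation, the main terms add up to $1+O(n^{-1})$. Their absolute sum outside the disc $|z-n\zeta|\le\sqrt n\log n$ is $O(n^{-1})$, and the disc contains $\tO(n)$ lattice points. Hence its complement has probability $\tO(n^{-1})$, and the probability of any set is the sum of the main terms over that set, up to $\tO(n^{-1})$.

Apply this to the set $Q\le h_x(u)+y$, where $u=(S-n\zeta_1)/\sqrt n$ and $|y|\le2$. For fixed $S$, use the Euler--Maclaurin formula
\begin{equation}
\sum_{Q\le h}f(Q)=\int_{-\infty}^hf-\psi(h)f(h)+O\Bigl(\int|f''|\Bigr).
\end{equation}
Each remainder is $O(n^{-3/2}e^{-cu^2})$, so their sum over $S$ is $O(n^{-1})$.

The integral terms form a Riemann sum in $u$ of mesh $n^{-1/2}$, for a function whose second derivative has $L^1$ norm $\tO(1)$. We may replace that sum by its integral at a cost $\tO(n^{-1})$. Expanding in $n^{-1/2}$ then gives $\Psi_n(x)+y\phi(x)/(b\sqrt n)+\tO(n^{-1})$, where
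\begin{equation}\label{eq:Psi}
\Psi_n(x)=\Phi(x)+\frac1{\sqrt n}\left[\iint_{u'\le\alpha u+bx}\!\!\dd u\,\dd u'\,\Pi\varphi_\Gamma
+\int\!\dd u\,\Bigl(\frac{Au^2}2+\beta xu+\frac{\gamma x^2}2\Bigr)\varphi_\Gamma(u,\alpha u+bx)\right].
\end{equation}
This is the expansion obtained by integrating $G_n$ over the event, which is the usual Edgeworth expansion~\cite{BG}.

In the terms containing $\psi$, replacing $G_n$ by $\varphi_\Gamma(u,\alpha u+bx)$ costs $\tO(n^{-1})$ in total. Moreover $h_x(u)=y_x+a_x(S-\lambda_x)+A(S-\lambda_x)^2/(2n)$. Using equation (\ref{eq:cond}), we obtain
\begin{equation}\label{eq:quad}
\Pb\{Q\le h_x(u)+y\}=\Psi_n(x)+\frac{y\phi(x)}{b\sqrt n}+L_x(y)+\tO(n^{-1}).
\end{equation}

Now let $0\le y\le1$ and $x'=x+y/(b\sqrt n)$. Within the disc, $T_n\le x'$ is equivalent to $Q\le nB(S/n,x'/\sqrt n)$, and Taylor's theorem gives
\begin{equation}\label{eq:tay}
|nB(S/n,x'/\sqrt n)-h_x(u)-y|\le Cn^{-1/2}\log^3n\le\eta .
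\end{equation}
Also $\Psi_n(x')=\Psi_n(x)+y\phi(x)/(b\sqrt n)+O(n^{-1})$. Thus equation (\ref{eq:quad}) at $y\pm\eta$ yields (\ref{eq:sand}). The bound for $|x|>\log n$ follows from the cases $x=\pm\log n$, because a distribution function is monotone.

The constant in equation (\ref{eq:llt}) depends only on bounds for the fourth moment, for $\Gamma^{-1}$, and for the modulus of the characteristic function away from $2\pi\mathbb Z^2$. These bounds, and the $C^3$ bounds for $B$, are uniform over the stated class. The permitted alterations of $A$ and $b$ preserve (\ref{eq:tay}) and change the smooth terms by $\tO(n^{-1})$.
\done

\subsection{characteristic function}

The Fourier coefficients of $\psi$ are $-1/(2\pi ik)$ for $k\ne0$. Those of $D_n$ as a function of $y$ are therefore $-\Theta_k/(2\pi ik)$, where Poisson summation gives
\begin{equation}\label{eq:theta}\begin{split}
\Theta_k(\lambda,a)&=\sum_{S\in\mathbb Z}g_n(S-\lambda)\,\ee\Bigl(ka(S-\lambda)+\frac{kA(S-\lambda)^2}{2n}\Bigr)
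=\sum_{j\in\mathbb Z}\ee(-j\lambda)I_{jk},\\
I_{jk}&=(1-i\kappa)^{-1/2}\exp\left[-\frac{2\pi^2vn(j-ka)^2}{1-i\kappa}\right],\qquad\kappa=2\pi kAv .
\end{split}\end{equation}
Since $\int_0^1\dd y\,|\psi(y\pm\eta)-\psi(y)|\le2\eta$, both outer members of (\ref{eq:sand}) are within $\tO(n^{-1})$ of $L_x$ in $L^1[0,1]$. Consequently, for $|x|\le\log n$ and every integer $q\ge1$,
\begin{equation}\label{eq:coef}
\left|\int_0^1\!\dd y\,E_n\Bigl(x+\frac y{b\sqrt n}\Bigr)\ee(-qy)\right|
=\frac{\phi(x)\,|\Theta_q(\lambda_x,a_x)|}{2\pi bq\sqrt n}+\tO(n^{-1}).
\end{equation}
The left side is at most $\Delta_n$. This will provide the lower bounds.

Suppose now that $A\ne0$ and $k\ge1$, and put $r=\sqrt n(j/k-a)/(A\sqrt v)$. The exponent in $I_{jk}$ is $-\kappa^2r^2/[2(1-i\kappa)]$, and $\kappa^2/(1-i\kappa)=1+i\kappa-1/(1-i\kappa)$. Hence
\begin{gather}
|I_{jk}|=(1+\kappa^2)^{-1/4}\exp\left[-\frac{\kappa^2r^2}{2(1+\kappa^2)}\right]\le Ck^{-1/2}e^{-cr^2},\label{eq:mod}\\
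I_{jk}=(-2\pi iAv)^{-1/2}k^{-1/2}e^{-r^2/2}\,\ee\Bigl(-\frac{n(j-ka)^2}{2Ak}\Bigr)+O(k^{-3/2}).\label{eq:phase}
\end{gather}
Both estimates are uniform in $j$, $a$ and $n$, and for $v$ in a compact subset of $(0,\infty)$.

\subsection{counting fractions}

\begin{lemma}\label{le:count}
List any set of rationals in an interval of length $\ell$ so that their reduced denominators satisfy $q_0\le q_1\le\cdots$. Then $i\le\ell q_i^2$. The number of integer pairs $(j,k)$ with $1\le k\le U$, for which $j/k$ is in the list but is not its first member, is at most $2\ell U^2$.
\end{lemma}

\pf
The first $i+1$ fractions are at least $q_i^{-2}$ apart, which proves the first claim. The number of pairs is then at most $\sum_{1\le i\le\ell U^2}U\sqrt{\ell/i}\le2\ell U^2$.
\done

From here on, $N$ is the power of two with $N\le n<2N$, and $\delta=N^{-1/2}\log^3N$. Let $p_0/q_0$ be a fraction of least denominator $q_0=q(\delta)$ in $[\alpha-\delta,\alpha+\delta]$. For $K\ge1$, put
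\begin{equation}
\mathcal S_K=\Bigl\{(j,k)\in\mathbb Z^2:K\le k<2K,\ \Bigl|\frac jk-\alpha\Bigr|\le\delta,\ \frac jk\ne\frac{p_0}{q_0}\Bigr\},\qquad M=\delta K^2 .
\end{equation}
If $\mathcal S_K$ is not empty, then
\begin{equation}\label{eq:sizes}
M\ge\tfrac18,\qquad|\mathcal S_K|\le16M,\qquad|\mathcal S_K+\mathcal S_K+\mathcal S_K|\le168M .
\end{equation}
The first two bounds follow directly from Lemma~\ref{le:count}. For the third, compare any $j/k$ from $\mathcal S_K$ with $p_0/q_0$. This gives $1/(2Kq_0)\le2\delta$, that is, $K/q_0\le4M$. Every pair in the sumset has $k<6K$ and $|j/k-\alpha|\le\delta$, so there are at most $6K/q_0+144M\le168M$ of them.

\section{Averages over unspecified sample size}

Throughout this section $A\ne0$. By equation (\ref{eq:phase}), changing $\lambda$, $a$ or $y$ changes the phases only by a linear function of $(j,k)$. We shall take the supremum over all linear phases, and only then average over $n$.

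We use the following form of the decoupling theorem for the cone (Ref.~\onlinecite{BD}, Theorem 1.2, after a linear change of variables). Let $R\ge1$, and partition $[-1,1]$ into intervals $J$ of length comparable to $R^{-1/2}$. Suppose that the Fourier transform of $f_J:\mathbb R^3\to\mathbb C$ is supported within distance $1/R$ of the sector $\{t(1,\nu,\nu^2):1\le t\le2,\ \nu\in J\}$. Then for every $\epsilon>0$,
\begin{equation}\label{eq:dec}
\Bigl\|\sum_Jf_J\Bigr\|_6\le C_\epsilon R^\epsilon\Bigl(\sum_J\|f_J\|_6^2\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{le:dec}
Let $1\le K\le\delta^{-3/4}$ and $|c_{jk}|\le1$. For $\theta\in\mathbb T^2=(\mathbb R/\mathbb Z)^2$ and real $t$, put
\begin{equation}
F(\theta,t)=\sum_{(j,k)\in\mathcal S_K}c_{jk}\,\ee\Bigl(j\theta_1+k\theta_2+t\,\frac{(j-\alpha k)^2}k\Bigr).
\end{equation}
Then for every $\epsilon>0$,
\begin{equation}\label{eq:six}
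\frac1N\sum_{N\le n<2N}\sup_\theta\Bigl|F\Bigl(\theta,-\frac n{2A}\Bigr)\Bigr|^6\le C_\epsilon N^\epsilon\Bigl(M^4+\frac{M^6}K\Bigr).
\end{equation}
\end{lemma}

\pf
We may assume that $\mathcal S_K$ is not empty. Put $V=(1+2/|A|)N$ and $R=K\delta^2V$, so that $K\le R\le N$. To each pair assign $\nu=(j/k-\alpha)/\delta\in[-1,1]$ and the point $\xi_{jk}=(k/K)(1,\nu,\nu^2)$ of the cone. Choose the intervals $J$ to have length at most $R^{-1/2}$, and let $M_J$ count the pairs with $\nu\in J$.

Fix a Schwartz function $\chi$ on $\mathbb R^3$ with Fourier support in the unit ball and $|\chi|\ge1$ on $[-1,1]^3$. For each $\theta$, apply (\ref{eq:dec}) to
\begin{equation}
f_{J,\theta}(\mathbf x)=\chi(\mathbf x/R)\sum_{(j,k)\in\mathcal S_K,\ \nu\in J}c_{jk}\,\ee(j\theta_1+k\theta_2+\xi_{jk}\cdot\mathbf x).
\end{equation}
Then take sixth powers and integrate over $\theta$.

On the left, $x_1$ and $x_2$ merely translate $\theta$ in the exponential sum, while $x_3=K\delta^2t$. So the left side is at least $R^3V^{-1}\int_{-V}^V\dd t\int\dd\theta\,|F|^6$. On the right, the sum defining $f_{J,\theta}$ is bounded by $M_J$, and its mean square in $\theta$ is at most $M_J$. Therefore $\int\dd\theta\,\|f_{J,\theta}\|_6^6\le CR^3M_J^5$. Minkowski's inequality in $L^3(\dd\theta)$ now gives
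\begin{equation}\label{eq:mean}
\frac1V\int_{-V}^V\!\dd t\int_{\mathbb T^2}\!\dd\theta\,|F|^6\le C_\epsilon N^\epsilon\Bigl(\sum_JM_J^{5/3}\Bigr)^3 .
\end{equation}

In each occupied sector, choose a fraction of least reduced denominator among the $j/k$ that occur. Let $M_J'$ count the pairs that represent it. The chosen fractions are distinct and differ from $p_0/q_0$. List all rationals of $[\alpha-\delta,\alpha+\delta]$ as in Lemma~\ref{le:count}, starting with $p_0/q_0$. The chosen fractions have indices $1\le i\le8M$, and $M_J'\le2K/q_i\le(8M/i)^{1/2}$. Hence
\begin{equation}
\sum_J(M_J')^{5/3}\le\sum_{1\le i\le8M}(8M/i)^{5/6}\le48M .
\end{equation}
The fractions of one sector lie in an interval of length at most $\delta K^{-1/2}$. Lemma~\ref{le:count} thus gives $M_J-M_J'\le8MK^{-1/2}$. Since $\sum_JM_J\le16M$, we obtain
\begin{equation}
\sum_JM_J^{5/3}\le C\bigl(M+M^{5/3}K^{-1/3}\bigr).
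\end{equation}
The right side of (\ref{eq:mean}) is therefore at most $C_\epsilon N^\epsilon(M^3+M^5/K)$.

To pass to the points $t_n=-n/(2A)$, surround them by disjoint intervals of length $1/(2|A|)$ in $[-V,V]$. The value $|F(\theta,t_n)|^6$ is at most the integral of $2|A||F|^6+6|F|^5|\partial_tF|$ over the interval around $t_n$. The derivative $\partial_tF$ is a sum of the same form as $F$, with coefficients bounded by $4\pi K\delta^2\le1$. By H\"older's inequality,
\begin{equation}
\frac1N\sum_{N\le n<2N}\int_{\mathbb T^2}\!\dd\theta\,|F(\theta,t_n)|^6\le C_\epsilon N^\epsilon\Bigl(M^3+\frac{M^5}K\Bigr).
\end{equation}
Finally, $F^3$ is a trigonometric polynomial in $\theta$ with at most $168M$ frequencies, by (\ref{eq:sizes}). The Cauchy--Schwarz inequality and Parseval's identity give $\sup_\theta|F|^6\le168M\int\dd\theta\,|F|^6$, which proves (\ref{eq:six}).
\done

Let $\bar D_n$ be the supremum of $|D_n(\lambda,a,y)|$ over all real $\lambda$ and $y$, over $|a-\alpha|\le\delta/2$, and over all replacements of $v$ by a number in $[v/2,2v]$.

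\begin{lemma}\label{le:main}
We have $\bar D_n\le Cq(\delta)^{-3/2}+W_n$, where $0\le W_n\le C\delta^{2/3}$ and, for every $\epsilon>0$,
\begin{equation}\label{eq:W}
\Bigl(\frac1N\sum_{N\le n<2N}W_n^6\Bigr)^{1/6}\le C_\epsilon N^\epsilon\delta^{3/4}.
\end{equation}
\end{lemma}

\pf
For each integer $K_1\ge1$ there are trigonometric polynomials $\psi^-\le\psi\le\psi^+$ of degree at most $K_1$, with $\hat\psi^\pm(0)=\pm1/(2K_1+2)$ and $|\hat\psi^\pm(k)|\le1/|k|$ for $k\ne0$~\cite{Va}. Since $g_n>0$, $D_n$ lies between the two sums $\sum_k\hat\psi^\pm(k)\ee(ky)\Theta_k$. Take $K_1\le N$ and insert equation (\ref{eq:theta}).

The term $k=0$ is $O(1/K_1)$, and the terms with $k<0$ are conjugate to those with $k>0$. If $|j/k-\alpha|>\delta$, then $|r|\ge c\log^3N$, and by (\ref{eq:mod}) all such terms add up to $O(N^{-10})$. The terms with $j/k=p_0/q_0$ contribute at most $C\sum_{l\ge1}(lq_0)^{-3/2}$. Thus
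\begin{equation}\label{eq:split}
|D_n|\le C_0q_0^{-3/2}+\frac C{K_1}
+2\sum_\pm\sum_K\Bigl|\sum_{(j,k)\in\mathcal S_K}\hat\psi^\pm(k)\,\ee(ky-j\lambda)I_{jk}\Bigr|,
\end{equation}
where $K$ runs over the powers of two up to $K_1$, and $C_0$ does not depend on $K_1$. Define $W_n=\max(\bar D_n-C_0q_0^{-3/2},0)$.

By (\ref{eq:mod}) and (\ref{eq:sizes}), the innermost sum is $O(MK^{-3/2})=O(\delta K^{1/2})$. Taking $K_1=\lfloor\delta^{-2/3}\rfloor$ gives $W_n\le C\delta^{2/3}$.

For the average, take $K_1=\lfloor\delta^{-3/4}\rfloor$ and use equation (\ref{eq:phase}). Its remainder contributes $O(\sum_KMK^{-5/2})=O(\delta)$. In its main term, $(j-ka)^2/k$ differs from $(j-k\alpha)^2/k$ by a linear function of $(j,k)$.

It remains to remove the dependence of the weight $e^{-r^2/2}$ on the parameters. The Fourier transform of a Gaussian gives
\begin{equation}
e^{-r^2/2}=\int\!\dd\xi\,w(\xi)\,e^{i\xi\sqrt N(j/k-a)},
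\end{equation}
where $w$ is the centered normal density of variance $A^2vN/n$. Uniformly in our parameters, $w(\xi)\le Ce^{-c\xi^2}$. The factor $e^{-i\xi\sqrt Na}$ has modulus one and is common to all pairs.

Let $F^\pm_{K,\xi}$ be the sum of Lemma~\ref{le:dec} with coefficients
\begin{equation}
c_{jk}=K^{3/2}k^{-1/2}\hat\psi^\pm(k)\,e^{i\xi\sqrt Nj/k}.
\end{equation}
These have modulus at most one and do not depend on $n,\lambda,a,y$ or $v$. We have shown that
\begin{equation}
W_n\le C\delta^{3/4}+C\sum_\pm\sum_KK^{-3/2}\int\!\dd\xi\,e^{-c\xi^2}\sup_\theta\Bigl|F^\pm_{K,\xi}\Bigl(\theta,-\frac n{2A}\Bigr)\Bigr| .
\end{equation}
By Minkowski's inequality and Lemma~\ref{le:dec}, each $K$ contributes to the left side of (\ref{eq:W}) at most $C_\epsilon N^\epsilon$ times
\begin{equation}
K^{-3/2}\bigl(M^{2/3}+MK^{-1/6}\bigr)=\delta^{2/3}K^{-1/6}+\delta K^{1/3}.
\end{equation}
By (\ref{eq:sizes}), only $(8\delta)^{-1/2}\le K\le\delta^{-3/4}$ occur. The lower limit makes the first term $O(\delta^{3/4})$, and the upper limit does the same for the second. There are $O(\log N)$ values of $K$, so (\ref{eq:W}) follows.
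\done

Let $\mathcal N$ consist of the $n$ for which $W_n$ is at most $\log N$ times the left side of (\ref{eq:W}). By Markov's inequality, it omits at most a fraction $(\log N)^{-6}$ of each block $[N,2N)$. Hence $\mathcal N$ has density one, and
\begin{equation}\label{eq:Dfinal}
\bar D_n\le Cq(\delta)^{-3/2}+\begin{cases}n^{-1/3+o(1)}&\text{for all $n$},\\ n^{-3/8+o(1)}&\text{for $n\in\mathcal N$}.\end{cases}
\end{equation}

\section{Size of the error}

We now prove the two theorems.

\subsection{curved level sets}

Let $A\ne0$. For $|x|\le\log n$ we have $|a_x-\alpha|\le\delta/2$, so Lemma~\ref{le:red} gives
\begin{equation}\label{eq:DD}
\Delta_n\le Cn^{-1/2}\bar D_n+\tO(n^{-1}).
\end{equation}
Together with (\ref{eq:Dfinal}) and $\delta\le n^{-1/2}\log^4n$, this proves (\ref{eq:up}).

For (\ref{eq:low}), let $q=q(n^{-1/2})$ and $|\alpha-p/q|\le n^{-1/2}$. There is nothing to prove if $q>n^{1/3}$. Otherwise use (\ref{eq:coef}) at $x=0$, where $a_0=\alpha$. In $\Theta_q$, the term $j=p$ has bounded $r$, so $|I_{pq}|\ge cq^{-1/2}$. The other terms have $|r|\ge cn^{1/6}|j-p|$ and add up to $O(n^{-10})$. This proves part (a) of Theorem~\ref{th:gen}.

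If $\omega(\alpha)=2$, then
\begin{equation}\label{eq:q}
q(t)=t^{-1/2+o(1)}\qquad(t\to0).
\end{equation}
The lower bound follows from $|\alpha-p/q|\ge c_\epsilon q^{-2-\epsilon}$. For the upper bound, put $U=t^{-1/2-\epsilon}$. Dirichlet's theorem gives $q\le U$ with $|\alpha-p/q|\le1/(qU)$. Then $q^{1+\epsilon}\ge c_\epsilon U$, so $q\ge t^{-1/2}$ for small $t$, and hence $|\alpha-p/q|\le t$. Equation (\ref{eq:q}) and part (a) give the first case of part (b).

\subsection{flat level sets}

Let $A=0$ and $\omega(\alpha)=2$. Now $I_{jk}=\exp[-2\pi^2vn(j-ka)^2]$. So $|\Theta_k|\le2$ always, and $\Theta_k=O(n^{-10})$ unless $\|ka\|\le\delta$. The polynomials $\psi^\pm$ with $K_1=\lfloor\sqrt n\rfloor$ give
\begin{equation}
|D_n(\lambda_x,a_x,y)|\le Cn^{-1/2}+C\sum_{1\le k\le\sqrt n,\ \|ka_x\|\le\delta}\frac1k .
\end{equation}
Let $k'$ be one of these $k$, or a positive difference of two of them. Then $\|k'a_x\|\le2\delta$. In particular a fraction of denominator $k'$ lies within $3\delta$ of $\alpha$, so $k'\ge n^{1/4-o(1)}$. If $\beta=0$, then $a_x=\alpha$, and we have the stronger bound $k'\ge n^{1/2-o(1)}$. The sum is therefore at most $n^{-1/4+o(1)}$ in general, and at most $n^{-1/2+o(1)}$ if $\beta=0$. Lemma~\ref{le:red} gives both upper bounds.

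If $\beta\ne0$, take $p/q$ within $n^{-1/2}$ of $\alpha$ with $q=n^{1/4+o(1)}$. The number $x=\sqrt n(p/q-\alpha)/\beta$ is bounded, and $a_x=p/q$. Then $|\Theta_q|=1+o(1)$, and (\ref{eq:coef}) gives $\Delta_n\ge n^{-3/4-o(1)}$.

If $\beta=0$, we note that $T_n$ has an atom of mass at least $c/n$ by (\ref{eq:llt}). Since $\Psi_n$ is continuous, $\Delta_n\ge c/(2n)$. This completes part (b).

\subsection{bootstrap}

Under the hypotheses of part (c), mark quantities computed from the empirical distribution with a star. With probability tending to one, that distribution belongs to the class in Lemma~\ref{le:red}. Its moments up to order three are within $O_P(n^{-1/2})$ of the true ones. The same then holds for $\alpha^*,A^*,b^*,v^*$ and the coefficients of $p_1^*$. Hence
\begin{equation}\label{eq:boot}
\Delta_n^*=\sup_x|E_n^*(x)-E_n(x)|+O_P(n^{-1}).
\end{equation}

By the last sentence of Lemma~\ref{le:red}, we may use $A$ in place of $A^*$. With probability tending to one, $v^*\in[v/2,2v]$ and $|a_x^*-\alpha|\le\delta/2$ for all $|x|\le\log n$. On that event, $\sup|E_n^*|$ obeys the bound (\ref{eq:DD}) with the same nonrandom $\bar D_n$. This proves the upper bound along $\mathcal N$.

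For the lower bound, take $p/q$ within $n^{-1/2}$ of $\alpha$ with $q=n^{1/4+o(1)}$. Apply (\ref{eq:coef}) at $x=0$ to both $E_n$ and $E_n^*$, using the same argument $y/(b\sqrt n)$, as Lemma~\ref{le:red} permits. By (\ref{eq:mod}), the two integrals have moduli
\begin{equation}
C_1n^{-1/2}q^{-3/2}\bigl[e^{-r^2/2}+o(1)\bigr]\qquad\text{and}\qquad
C_1n^{-1/2}q^{-3/2}\bigl[e^{-r_*^2/2}+o_P(1)\bigr].
\end{equation}
Here $C_1>0$ is a constant, $r=\sqrt n(p/q-\alpha)/(A\sqrt v)$ is bounded, and $r_*=r-\sqrt n(\alpha^*-\alpha)/(A\sqrt v)$.

Now $\alpha^*$ is the value at $\bar Z$ of the function $-\partial_1H/\partial_2H$. The derivative of this function at $\zeta$ in the direction $(1,\alpha)$ is $A\ne0$. So $r_*-r$ has a nondegenerate normal limit. Along any subsequence on which $r$ converges, the difference of the two brackets has a limit law with no atom at zero. Its modulus therefore exceeds $1/\log n$ with probability tending to one. Equation (\ref{eq:boot}) then gives $\Delta_n^*\ge n^{-7/8-o_P(1)}$, and Theorem~\ref{th:gen} is proved.

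\subsection{sample variance}

For Theorem~\ref{th:var}, take $Z=(X,X(X-1)/2)$ and $H(z)=2z_2+z_1-z_1^2$, so that $H(\bar Z)=\hat s^2$. Three consecutive values $i,i+1,i+2$ of $X$ give the differences $(1,i)$ and $(1,i+1)$, which generate $\mathbb Z^2$. Moreover
\begin{equation}
B(z,h)=\tfrac12(s^2+\tau h+z^2-z),\qquad\alpha=m-\tfrac12,\qquad A=1 .
\end{equation}
Since $\omega(\alpha)=\omega(m)$, part (i) follows from Theorem~\ref{th:gen} and equation (\ref{eq:q}).

If $m$ is rational, $q(t)$ is constant for small $t$, so (\ref{eq:low}) and (\ref{eq:up}) give $\Delta_n\asymp n^{-1/2}$. If $m$ is irrational, then $q(t)\ge t^{-1/\omega(m)+o(1)}$, and (\ref{eq:up}) gives the upper bound in (\ref{eq:omega}) along $\mathcal N$.

Conversely, let $\omega'=2$ or $2<\omega'<\omega(m)$. There are infinitely many fractions with $|\alpha-p/q|\le q^{-\omega'}$. For each with $q$ large, (\ref{eq:low}) gives
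\begin{equation}
\Delta_n\ge c\,n^{-1/2-3/(4\omega')}\qquad\text{for all }n\in[q^{2\omega'}/2,\ q^{2\omega'}].
\end{equation}
These intervals eventually meet $\mathcal N$, which proves (\ref{eq:omega}). The choice $\omega'=2$ gives $\limsup n^{7/8}\Delta_n>0$. This proves Theorem~\ref{th:var}.

\section{Normal distributions}

We return to the case in which Sheppard's rule is so accurate.

\begin{corollary}
Fix any $\sigma>0$. For almost every $\mu$, the variance of a rounded sample from $N(\mu,\sigma^2)$ satisfies $\Delta_n=n^{-7/8+o(1)}$ and $\Delta_n^*=n^{-7/8+o_P(1)}$ along a set of sample sizes of density one.
\end{corollary}

\pf
The rounded variable has all moments and takes every integer value. Its mean is a smooth function of $\mu$, with
\begin{equation}
\frac{\dd m}{\dd\mu}=\frac1\sigma\sum_{j\in\mathbb Z}\phi\Bigl(\frac{j+1/2-\mu}\sigma\Bigr)>0 .
\end{equation}
Preimages of null sets are therefore null, so $\omega(m)=2$ for almost every $\mu$. Theorem~\ref{th:var} applies.
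\done

This is a statement about $n\to\infty$ with $\sigma$ fixed. It does not say at what sample size the effect becomes visible.

The mean rounding error of a normal variable, which An denotes by $S_0$, also appears explicitly in this theory, even for data that are not normal. Let $\mu_3$ and $\mu_4$ be the third and fourth central moments of $X$.

\begin{corollary}
Let $X$ be as in Theorem~\ref{th:var}, with any mean $m$. Let $T_n=\sqrt n(\bar X-m)/\hat s$ be Student's statistic, and let $\Psi_n$ be its one-term Edgeworth expansion. Uniformly for $x\ne0$,
\begin{equation}\label{eq:stud}
\Pb(T_n\le x)=\Psi_n(x)+\frac{\phi(x)}{s\sqrt n}\sum_{k=1}^\infty\frac{\sin(2\pi k\mu_x)}{\pi k}\,e^{-2\pi^2k^2\sigma_x^2}+\tO(n^{-1}),
\end{equation}
where
\begin{equation}
\mu_x=nm+xs\sqrt n+\frac{\mu_3x^2}{2s^2},\qquad
\sigma_x^2=\frac{x^2}{4s^2}\Bigl(\mu_4-s^4-\frac{\mu_3^2}{s^2}\Bigr).
\end{equation}
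\end{corollary}

\pf
Take $Z=(X(X-1)/2,X)$. The function $B$ is analytic with $B(z,0)=m$, so $\alpha=A=0$, and $b=s$. By Lemma~\ref{le:red} we may assume $|x|\le\log n$. For $y=0$, the left side of (\ref{eq:tay}) is $O(|x|n^{-1/2}\log^2n)$, because the Taylor remainder vanishes at $h=0$. So (\ref{eq:sand}) holds at $y=0$ with $|x|\eta$ in place of $\eta$.

The summand of (\ref{eq:D}) has total variation $\tO(n^{-1/2})$ as a function of real $S$, so the sum equals the integral up to that error. Thus $D_n(\lambda_x,a_x,y_x+y)=\E\,\psi(Y_x+y)+\tO(n^{-1/2})$, where $Y_x=h_x(u)$ with $u\sim N(\rho x,v)$.

Expanding the boundary equation $n\bar X=nm+x\sqrt n\,\hat s$ gives $Y_x=nm+xs\sqrt n+xU/(2s)$. Here $U$ has the conditional law of $\sqrt n(\hat s^2-s^2)$ given $\sqrt n(\bar X-m)=xs$, computed in their joint normal limit. Its mean is $\mu_3x/s$ and its variance is $\mu_4-s^4-\mu_3^2/s^2>0$. Hence $Y_x\sim N(\mu_x,\sigma_x^2)$.

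The function $y\mapsto\E\,\psi(Y_x+y)$ has Lipschitz constant $O(1/|x|)$, so the shifts by $|x|\eta$ change it by $O(\eta)$. The Fourier series of $-\E\,\psi(Y_x)$ is the sum in (\ref{eq:stud}).
\done

The series in (\ref{eq:stud}) is An's $S_0$ for a normal variable of mean $\mu_x$ and variance $\sigma_x^2$ that is rounded down. It extends the oscillating term of G\"otze and van Zwet~\cite{GZ} to all the distributions considered here. Student's statistic thus keeps an oscillation of order $n^{-1/2}$, damped for $x\ne0$ by the same Gaussian factor that makes Sheppard's rule accurate. For the sample variance, the corresponding damping in (\ref{eq:mod}) is only $k^{-1/2}$. Fractions with large denominators therefore still matter, and they produce the exponent $7/8$.

\end{document}
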